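# Returnability Is Free on Gaussian Process Terrain, Reversibility Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A rover that can descend any slope but climb only gentle ones may drive into places that it cannot leave. The SafeMDP algorithm of Turchetta, Berkenkamp and Krause prevents this by visiting only states with a safe route back. We ask how much climbing ability this requirement costs when the terrain is drawn from the algorithm's own Gaussian process prior. We prove that it costs none. The critical slope at which the rover can travel arbitrarily far equals the critical slope at which it can travel arbitrarily far and return. Above this slope the size of traps has an exponential tail, so a look-ahead of logarithmic range decides returnability. In contrast, a rover that only makes moves which it can undo directly has a strictly larger critical slope. The results hold for all isotropic Matérn and squared exponential kernels.

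## 1 Introduction

An exploring robot can fail by taking an unsafe action, or by entering a region with no safe exit. Turchetta et al. [1] address both failures with SafeMDP, which restricts the agent to states that are safe, reachable and returnable. Their main example is a Mars rover on a square grid. Heights have a Matérn Gaussian process (GP) prior, and a move is unsafe if it climbs too steeply.

Their guarantee is relative to a benchmark set whose size is not analyzed. Returnability could make this set much smaller than the reachable one. On a field of dunes, for instance, a weak rover can cross crest after crest and never recross any of them. The prior and the safety rule of [1] define a random directed graph, so we can ask whether this happens on typical terrain. We can also ask whether planning return routes gains anything over simply forbidding steep descents.

**Related Work.** Moldovan and Abbeel [2] define safety through the ability to return. Later methods [3, 4] retain a returnable benchmark set and improve the efficiency with which it is explored.

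Our question belongs to percolation on directed graphs. When edges receive their directions independently and without bias, the reachable set can be coupled with an ordinary percolation cluster, and a directed form of planar duality is available [5, 6]. For this model, de Noronha et al. [7] found numerically that reachability and strong connectivity have the same threshold. Liu et al. [8] study strong connectivity with independent arrows rigorously. The coupling fails on terrain, where the climbs around every loop sum to zero. For the same reason, safe moves are not positively associated, so the FKG inequality is unavailable. Other percolation models on landscapes concern graphs without return routes [9] or undirected sets [10].

The closest work in method is that of Muirhead et al. [11], who locate the phase transition of planar Gaussian level sets without FKG. We follow their strategy of proving a sharp threshold first, by showing that the bottleneck of a crossing has no preferred location. That criterion builds on Chatterjee [12]. They allow much slower decay of correlations than we do, but their paths are undirected and their argument uses reflections and self-duality. Our model has no self-dual level. We also use the path-length argument of Bollobás and Riordan [13], the idea of translating a pivotal edge [14], and the enhancement method of Aizenman and Grimmett [15].

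**Contribution.** We prove that the critical slopes for reachable, returnable and reversible exploration satisfy
$$0<\tau_{\rm reach}=\tau_{\rm erg}<\tau_{\rm rev},$$
with exponential bounds on both sides of the common threshold. The equality extends to general Gaussian safety features with polynomially summable correlations. As far as we know, neither the equality nor the strict gap was known for Gaussian terrain.

## 2 Problem Statement

The states are the points of $\mathbb Z^2$. A *move* $e=(s,s')$ leads from a state to one of its four neighbours. It has a difficulty $X_e$ and is *$\tau$-safe*, or just safe, if $X_e\le\tau$. In the notation of [1], $X=-r$ and $\tau=-h$. On terrain with heights $H$, the difficulty is the climb $X_e=H(s')-H(s)$.

**Assumptions on the safety feature.** We use a general assumption and a special case of it.

*Assumption 1.* The $X_e$ are jointly Gaussian with positive variance. Their law is invariant under lattice translations and rotation by $90^\circ$. For some $C,\alpha>0$, we have $|\mathrm{Cov}(X_e,X_f)|\le C(1+\mathrm{dist}(e,f))^{-2-\alpha}$.

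*Assumption 2.* The $X_e$ are the climbs of a centred stationary GP $H$. Its kernel $k$ is invariant under rotation by $90^\circ$ and decays exponentially, and $\hat k(\omega)=\sum_{s\in\mathbb Z^2}k(s)e^{i\langle\omega,s\rangle}$ is positive for all $\omega$.

**Goal.** To isolate the cost of returnability from the cost of learning, we apply the operators of [1] to the truly safe moves:
$$R^{\rm reach}(S)=S\cup\{s' \mid (s,s')\text{ is safe for some }s\in S\},$$
$$R^{\rm ret}_m(S)=\{s\mid\text{a safe path of at most }m\text{ moves leads from }s\text{ to }S\}.$$
Let $\overline R_m$ be the limit of iterating $S\mapsto R^{\rm reach}(S)\cap R^{\rm ret}_m(S)$ from $\{0\}$.

Two states are in the same *ergodic class* if each can be reached safely from the other. Thus $\overline R_\infty$ is the class of the origin. It equals the benchmark of [1] when every safe move is recognized as safe, and contains that benchmark otherwise.

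We compare three sets:

- the states that are safely reachable from the origin;
- the ergodic class $\overline R_\infty$;
- the states that are reachable by safe moves whose reverse is also safe.

For each set, take the infimum of the $\tau$ at which it is infinite with positive probability. This defines $\tau_{\rm reach}\le\tau_{\rm erg}\le\tau_{\rm rev}$. The goal is to decide which inequalities are strict.

## 3 Look-Ahead Rule

Returnability is a global property, since a return route can be arbitrarily long. We compare it with a local test. A state *escapes to distance $\rho$* if a safe path leads from it to some state at distance at least $\rho$, in any direction.

> **Algorithm 1** Expansion by look-ahead
>
> **Inputs:** finite work area $D\ni0$, range $\rho$.
>
> $\hat S_0\gets\{0\}$
>
> **for** $t=1,2,\dots$ **do**
>
> $\quad\hat S_t\gets\hat S_{t-1}\cup\{s\in D\cap R^{\rm reach}(\hat S_{t-1})\mid s\text{ escapes to distance }\rho\}$

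The *exact rule* tests $s\in R^{\rm ret}_\infty(\hat S_{t-1})$ instead. In both tests the path may leave $D$.

## 4 Theoretical Results

Let $B(x,\rho)$ be the closed Euclidean disc. The *chord* $\chi(\gamma)$ of a path is its last state minus its first. Let $p_n(\tau)$ be the probability that some $\tau$-safe path starts in $B(0,n)$ and has $|\chi|\ge n$. Define
$$\tau_c=\sup\{\tau\mid\liminf_n p_n(\tau)=0\}.$$

For a unit vector $u$, let
$$Q_u(a,b)=\{x\in\mathbb R^2 \mid |\langle x,u\rangle|\le a,\ |\langle x,u^\perp\rangle|\le b\}.$$
We draw paths as curves. This rectangle, or a translate of it, is *$\tau$-crossed* if a piece of a $\tau$-safe path runs inside it from one end to the other in direction $u$. Two lemmas, both under Assumption 1, drive the analysis.

**Lemma 1.** *If $\tau>\tau_c$, there are $u$ and $a>b>0$ such that $\limsup_n\mathbb P(Q_u(an,bn)\text{ is }\tau\text{-crossed})>0$.*

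**Lemma 2.** *Let $0<a'<a$, $0<b<b'$ and $\tau<\tau'$. Suppose that, along a sequence $n\to\infty$, the rectangle $Q_u(an,bn)$ is $\tau$-crossed with probability bounded away from zero. Then $Q_u(a'n,b'n)$ is $\tau'$-crossed with probability tending to one along that sequence.*

Together they give very likely crossings of a rectangle that is slightly longer than it is wide. The rim of any large trap would have to block a rotated and shifted copy of such a crossing. This leads to the main result.

**Theorem 1.** *Under Assumption 1, $\tau_c$ is finite and $\tau_{\rm reach}=\tau_{\rm erg}=\tau_c$. Moreover, the following hold with constants $C,c>0$ that depend on $\tau$ and the prior.*

*(a) If $\tau<\tau_c$, the origin escapes to distance $\rho$ with probability at most $Ce^{-c\rho}$.*

*(b) If $\tau>\tau_c$, there is almost surely exactly one infinite ergodic class $\mathcal E$, and*
$$\mathbb P(0\text{ escapes to distance }\rho\text{ but cannot safely reach }\mathcal E)\le Ce^{-c\rho}.$$

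*(c) If $\tau>\tau_c$, then $\mathbb P(\overline R_m\text{ is infinite})\to\mathbb P(0\in\mathcal E)>0$ as $m\to\infty$.*

By part (c), return routes of bounded length suffice at every slope above the threshold. Part (b) justifies the local test.

**Corollary 1.** *Under Assumption 1, for each $\tau>\tau_c$ there is $C$ with the following property. Let $\delta\in(0,1)$ and $\rho\ge C\log(2|D|/\delta)$. Outside an event of probability at most $\delta$, if $0\in\mathcal E$, then Algorithm 1 and the exact rule produce the same sets at every iteration.*

The second result shows that reversible moves alone do not attain the threshold.

**Theorem 2.** *Under Assumption 2, $0<\tau_c<\tau_{\rm rev}$.*

Hence there is an interval of slopes in which the returnable set is infinite with positive probability, while a rover that avoids steep descents is almost surely confined to a finite region.

## 5 Examples

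**The Mars prior.** Isotropic Matérn and squared exponential kernels decay at least exponentially and have positive spectral densities on $\mathbb R^2$. By Poisson summation, $\hat k>0$. Both theorems therefore apply to the Matérn-$5/2$ prior of [1], for every lengthscale and variance. Traps still have positive density, since a state may lie far below all four of its neighbours. They do not move the threshold.

**Dunes.** Symmetry alone does not imply Theorem 1. Let $H(s)=(s_1\bmod j)+(s_2\bmod j)$ with $j\ge3$, and apply a uniformly random shift and a uniformly random multiple of a quarter turn. The law has the symmetries of Assumption 1. Yet $\tau_{\rm reach}=1$ and $\tau_{\rm erg}=j-1$.

## 6 Conclusion

On Gaussian terrain, the returnability constraint of SafeMDP leaves the critical slope for unbounded exploration unchanged, and it strictly improves on reversibility. These results describe what is there to be explored. They do not bound the measurements needed to certify it. The value of $\tau_c$, the behaviour at $\tau_c$, and kernels without rotational symmetry remain open.

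## A Preliminary lemmas

Constants $C,c>0$ may change from line to line. An *increasing event on a region* is a fixed increasing property $A(\tau)$ of the set of $\tau$-safe moves in that region. Decreasing events are defined likewise. Put $\epsilon_n=n^{-\alpha/4}$. The first lemma is a form of the standard technique of decoupling by a small change of level.

**Lemma 3.** *There is a sequence $\delta_n\to0$ with the following property. Let $A(\tau)$ be increasing on $B(0,3n)$, and let $A_1,\dots,A_N$ be its translates by lattice points at mutual distance at least $7n$. Then*
$$\mathbb P\Big(\bigcap_iA_i(\tau)\Big)\le\big(4\max\{\mathbb P(A(\tau+\epsilon_n)),\delta_n\}\big)^{N/2}.$$
*For decreasing events the same holds with $\tau-\epsilon_n$.*

*Proof.* Let $\Sigma$ be the covariance matrix of the moves in the $N$ discs, and let $\Sigma_0$ be its block diagonal part. Summing over rows gives $\|\Sigma-\Sigma_0\|\le v:=Cn^{-\alpha}$. Hence $\Sigma\preceq(\Sigma_0^{1/2}+\sqrt v I)^2$, and the same holds with the matrices exchanged. The square root is operator monotone, so $\|\Sigma^{1/2}-\Sigma_0^{1/2}\|\le\sqrt v$.

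With $Z$ standard Gaussian, put $X=\mathbb EX+\Sigma^{1/2}Z$ and $Y=\mathbb EX+\Sigma_0^{1/2}Z$. Under $Y$ the discs are independent and have their original laws. The covariance of $X-Y$ is at most $vI$.

Call a disc *disturbed* if $|X_e-Y_e|>\epsilon_n$ for one of its moves. If $j$ given discs are disturbed, then some signed sum of $j$ coordinates of $X-Y$, one from each disc, exceeds $j\epsilon_n$. Each such sum has variance at most $jv$. The probability is therefore at most $\delta_n^j$, where
$$\delta_n=Cn^2\exp(-\epsilon_n^2/(2v))\to0.$$
In an undisturbed disc, $A_i(\tau)$ for $X$ implies $A_i(\tau\pm\epsilon_n)$ for $Y$. Either the disturbed or the undisturbed discs number at least $N/2$. Summing over the $2^N$ possible sets of disturbed discs gives the bound. ∎

A *chain* is a sequence of distinct points of $\mathbb Z^2$ in which consecutive points have sup-distance one.

**Lemma 4.** *There are $p_*>0$ and $n_*$ with the following property. Let $n\ge n_*$ and let $A$ be as in Lemma 3, with $\mathbb P(A(\tau\pm\epsilon_n))\le p_*$ for the corresponding sign. Mark $z\in\mathbb Z^2$ if the translate of $A(\tau)$ by $nz$ occurs. Then a given point starts a chain of $N$ marked points with probability at most $e^{-N}$.*

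*Proof.* There are at most $8^N$ chains. Each contains at least $N/169$ points at mutual distance at least $7$. Apply Lemma 3 with $p_*$ small and $n_*$ large. ∎

A *wall* is a simple directed path in the dual lattice such that, for each of its edges, the move crossing that edge from left to right is unsafe.

**Lemma 5.** *If no safe path inside a lattice rectangle leads from one side to the opposite side, then a wall runs across the rectangle between the other two sides.*

*Proof.* This is planar duality [5, 6, 16]. Consider the states that can be reached from the first side within the rectangle. Their boundary contains a dual path between the other two sides. Orient it so that these states lie on its left. Every move across it from left to right leaves the reachable set, and so is unsafe. ∎

## B Returnability

We repeatedly use the following observation. If $|y|\le w<\min\{a,b\}$, then
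$$Q_u(a+w,b-w)\text{ crossed}\ \Rightarrow\ y+Q_u(a,b)\text{ crossed}\ \Rightarrow\ Q_u(a-w,b+w)\text{ crossed}.\tag{1}$$

**Proof of Lemma 1.** Let $M=2\cdot10^4$ and define $\eta>0$ by $(1-\eta)^M=1/2$. Call a path *elongated* if its width perpendicular to its chord is less than $(1-\eta)|\chi|$. Let $E_n$ be the event that $B(0,200n)$ contains an elongated $\tau$-safe path with $|\chi|\ge n$. In the spirit of [13], we show that without such paths, shortest paths would be too long to fit in the plane.

*Step 1: outside $E_n$, every $\tau$-safe path $\gamma_0$ in $B(0,200n)$ with $|\chi(\gamma_0)|\ge4n$ contains $M$ non-overlapping subpaths with $|\chi|\ge n$.*

Suppose that $i<M$ and that $\gamma_i$ has a chord $\chi_i$ with $|\chi_i|\ge4n(1-\eta)^i$. Since $\gamma_i$ is not elongated, it has a subpath $\gamma_{i+1}$ whose chord has a component of size at least $(1-\eta)|\chi_i|$ perpendicular to $\chi_i$. Then
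$$|\chi_{i+1}|\ge(1-\eta)|\chi_i|,\qquad|\chi_i-\chi_{i+1}|\ge(1-\eta)|\chi_i|\ge2n.$$
The vector $\chi_i-\chi_{i+1}$ is the sum of the chords of the two pieces removed from $\gamma_i$. One of them therefore has $|\chi|\ge n$. Pieces removed at different steps do not overlap, which proves the claim.

*Step 2: a recursion.* Define $p_n(t,\ell)$ like $p_n(t)$, but allow only paths of at most $\ell$ moves. We may erase loops and stop a path as soon as $|\chi|\ge n$. So the event is increasing on $B(0,3n)$, and $p_n(t,\ell)=p_n(t)$ for $\ell\ge4n^2$.

Let $t\le\tau$ and $n\ge2$. Take a path counted by $p_{100n}(t,M\ell)$, starting at $x$. For each $i=1,\dots,4$, it has a subpath with $|\chi|\ge4n$ inside the annulus
$$20in\le|s-x|\le(20i+5)n.$$
Outside $E_n$, Step 1 shows that each annulus contains a $t$-safe path with $|\chi|\ge n$ and at most $\ell$ moves. These four paths start within distance $n$ of four points of $n\mathbb Z^2$ at mutual distance at least $13n$. There are boundedly many choices for these points. Lemma 3 gives, for a constant $C_0$,
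$$p_{100n}(t,M\ell)\le\mathbb P(E_n)+C_0\,p_n(t+\epsilon_n,\ell)^2+C_0\,\delta_n^2.\tag{2}$$

*Step 3: $\limsup_n\mathbb P(E_n)>0$.* Suppose not. Put
$$n_j=100^jn_0,\qquad t_j=\tau-\sum_{i<j}\epsilon_{n_i},\qquad\xi_j=\mathbb P(E_{n_j})+C_0\delta_{n_j}^2.$$
Choose $n_0\ge2$ so large that $t_\infty>\tau_c$ and $\xi_j\le1/(4C_0)$ for all $j$.

The numbers $q_j=p_{n_j}(t_j,M^j)$ satisfy $q_0=0$ and, by (2), $q_{j+1}\le C_0q_j^2+\xi_j$. By induction $q_j\le1/(2C_0)$. Hence $q_{j+1}\le q_j/2+\xi_j$, and $q_j\to0$. For large $j$ we have $M^j\ge4n_j^2$, so $p_{n_j}(t_\infty)\le q_j\to0$. This contradicts $t_\infty>\tau_c$.

*Step 4: fixing the rectangle.* Scale a path that witnesses $E_n$ by $1/n$. It lies in $B(0,200)$, and its chord length exceeds its width by at least $\eta$. Round the chord direction to a fixed finite set, chosen so that the two coordinates of each point change by at most $\eta/20$. Then round the two ends inward, and the two long sides strictly outward, to multiples of $\eta/10$.

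The path crosses the resulting rectangle, whose length exceeds its width by at least $0.4\eta$. Only finitely many rectangles can arise. So one of them, scaled by $n$, is crossed with probability bounded away from zero for infinitely many $n$. By stationarity and (1), we may centre it at the origin after slightly decreasing $a$ and increasing $b$. ∎

**Proof of Lemma 2.** Let $w=\lfloor\sqrt n\rfloor$ and $N=\lfloor\min\{a-a',b'-b\}\,n/w\rfloor$, so that $N\to\infty$. For $0\le i\le N$, let $T_i$ be the least level at which $Q_u(an-iw,bn+iw)$ is crossed. It is the minimum, over finitely many paths, of the largest $X_e$ on the path. It is nonincreasing in $i$.

Let $\phi$ clip a number to $[\tau,\tau']$. By telescoping, there is a deterministic $i\in\{1,\dots,N-1\}$ for which
$$\Delta=\phi(T_{i-1})-\phi(T_{i+1})\quad\text{satisfies}\quad\mathbb E\Delta\le\frac{2(\tau'-\tau)}{N-1}\to0.$$
Put $F=\phi(T_i)$.

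*Step 1: $\pi:=\sup_e\mathbb P(X_e=F)\to0$.* Let $V=B(0,w)\cap\mathbb Z^2$. For $y\in V$, define $F^y$ like $F$, with the rectangle shifted by $y$. By (1), $|F^y-F|\le\Delta$. Stationarity gives
$$\mathbb P(X_e=F)=\mathbb P(X_{e+y}=F^y)\le\mathbb P(|X_{e+y}-F|\le\Delta).$$
Averaging over $y$, we obtain for every $\zeta>0$
$$\mathbb P(X_e=F)\le\mathbb P(\Delta>\zeta)+\mathbb E\sup_t\frac{|\{y\in V : |X_{e+y}-t|\le\zeta\}|}{|V|}.$$
The right side does not depend on $e$, and its first term tends to zero.

The field $(X_{e+y})_y$ is stationary and Gaussian with covariance tending to zero, hence ergodic. Its empirical distribution function on $V$ converges in probability to a Gaussian one. The convergence is uniform because the limit is continuous. So the second term has limit at most $C\zeta$. Let $\zeta\to0$.

*Step 2: $\mathrm{Var}\,F\to0$.* We use the Gaussian covariance formula and Nelson's hypercontractive inequality (see [12]). If $Z,Z_t$ are jointly Gaussian standard vectors with cross-covariance $tI$, then for Lipschitz $F$ and measurable $A,A'$,
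$$\mathrm{Var}\,F(Z)=\int_0^1\mathbb E\langle\nabla F(Z),\nabla F(Z_t)\rangle\,dt,$$
$$\mathbb P(Z\in A,\ Z_t\in A')\le\big(\mathbb P(Z\in A)\,\mathbb P(Z\in A')\big)^{1/(1+t)}.$$

Write $X_e=\mathbb EX_e+\langle v_e,Z\rangle$ for the finitely many relevant moves. Outside finitely many hyperplanes, $F$ is locally constant or locally equal to some $X_e$. Break ties between identical variables by a fixed order. Then $\nabla F=\sum_ev_e\mathbf 1_{A_e}$ for disjoint events $A_e\subseteq\{X_e=F\}$. Their probabilities satisfy $\pi_e\le\pi$ and $\sum_e\pi_e\le1$. Using $2xy\le x^2+y^2$ and the summability of the covariance,
$$\mathrm{Var}\,F\le\int_0^1\sum_{e,f}|\mathrm{Cov}(X_e,X_f)|(\pi_e\pi_f)^{\frac1{1+t}}dt\le C\int_0^1\sum_e\pi_e^{\frac2{1+t}}dt\le C\int_0^1\pi^{\frac{1-t}{1+t}}dt\to0.$$

*Step 3.* We have
$$\mathrm{Var}\,F\ge(\tau'-\tau)^2\,\mathbb P(F=\tau)\,\mathbb P(F=\tau').$$
The probability $\mathbb P(F=\tau)\ge\mathbb P(T_0\le\tau)$ is bounded away from zero. Hence $\mathbb P(T_i<\tau')\to1$. A crossing of the $i$-th rectangle contains a crossing of $Q_u(a'n,b'n)$. ∎

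Let $O_L(\tau)$ be the event that $[-3L,3L]^2\setminus(-2L,2L)^2$ contains a simple $\tau$-safe directed cycle around the origin.

**Lemma 6.** *If $\tau>\tau_c$, then $\limsup_L\mathbb P(O_L(\tau))=1$.*

*Proof.* Apply Lemma 1 at a level between $\tau_c$ and $\tau$. Then apply Lemma 2, (1) and the symmetries of the law. We obtain $u$, numbers $a>b>0$ and a sequence of $n$ along which $y+Q_v(an,bn)$ is $\tau$-crossed with probability tending to one. This holds uniformly in $y\in\mathbb R^2$ and $v\in\{\pm u,\pm u^\perp\}$.

Put $L=\lceil4an\rceil$ and $d=(a-b)n/4$. There are boundedly many such rectangles with $y\in d\mathbb Z^2\cap B(0,10L)$. With probability tending to one, all of them are crossed. Assume that this is the case.

Suppose that $B(0,5L)$ contains a wall of diameter at least $L$. Stop it when the longer side of its bounding box, in the frame $(u,u^\perp)$, first equals $(a+b)n$. A piece of the wall then runs inside a square of that side length, from one side to the opposite side. Turn the picture so that it runs upward.

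Take a rectangle of our family that points to the right and is centred within distance $d$ of the centre of the square. Since
$$bn+d<(a+b)n/2<an-d,$$
its crossing starts to the left of the square, ends to its right, and stays strictly between its top and bottom. It must cross the wall from left to right at least once. That move is unsafe, a contradiction.

So there is no such wall. By Lemma 5, each of the four $6L\times L$ rectangles that form the annulus has a safe lengthwise crossing in the counterclockwise direction. In each corner square, the final piece of the incoming crossing and the initial piece of the outgoing crossing traverse the square in perpendicular directions. They therefore share a state. Joining the crossings at these states gives a closed safe walk that winds once around the origin. It decomposes into simple cycles, one of which surrounds the origin. ∎

## C Reversibility

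This section uses Assumption 2. The function $1/\hat k$ is analytic, so its Fourier coefficients decay exponentially. They form the inverse $J$ of the covariance operator of $H$.

For finite $U$, the vector $(JH)_U$ has covariance $J_{UU}$ and is independent of $H_{U^c}$. Hence, given $H_{U^c}$,
$$H_U\sim\mathcal N(\mu,J_{UU}^{-1}),\qquad\mu=-J_{UU}^{-1}J_{UU^c}H_{U^c}.\tag{3}$$
The eigenvalues of $J_{UU}$ lie between the minimum and the maximum of $1/\hat k$.

**Lemma 7.** *$\tau_{\rm reach}>0$.*

*Proof.* Fix $\tau>0$. With probability tending to one as $N\to\infty$, we have $|H|\le\tau N/2$ on $B(0,N)$. A safe path of $N$ moves from the origin then ascends at most $\tau N$ in total, and so descends at most $2\tau N$. At least $N/2$ of its moves therefore have $|X_e|\le4\tau$.

By (3), each height has conditional variance at least $c$ given any set of other heights. Reveal the heights along a fixed self-avoiding path in order. A union bound over paths and subsets of moves shows that such a path exists with probability at most $8^N(C\tau)^{N/2}$, provided $C\tau<1$. For small $\tau$ this tends to zero. ∎

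To compare reversible and safe moves, give each move an independent *permit* with probability $q$. A move is *usable* if $|X_e|\le\tau$, or if $X_e<-\tau$ and it has a permit. Usable moves are safe, and the set of usable moves grows with $\tau$ and with the permits.

Let $\theta_n(\tau,q)$ be the probability of a usable path from $S_{\rm in}=\{|s|_\infty\le n\}$ to $S_{\rm out}=\{|s|_\infty\ge2n\}$. For fixed permits, this event is the dilation by $\tau$ of a fixed set of height vectors on $[-2n,2n]^2$. So $\theta_n$ is smooth for $\tau>0$.

**Lemma 8.** *Uniformly for $q\in[1/4,3/4]$ and $\tau$ in a compact subset of $(0,\infty)$,*
$$\partial_\tau\theta_n\le C\,\partial_q\theta_n+o(1)\qquad(n\to\infty).$$

*Proof.* We modify the configuration locally, as in [15]. Since heights are unbounded, the size of the modified region must depend on the terrain.

Fix a large constant $R_0$. For $R\ge R_0$, let $U$ be the set of states in $o+[-R,R]^2$. Its *rim* consists of the states with $|s-o|_\infty=R$. Put
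$$W_R=\sum_{s\notin U}\lambda^{|s-o|_\infty-R-1}H(s)^2.$$
Here $\lambda\in(0,1)$ is a constant such that $\sum_{x\in U}|J(x-s)|\le C\lambda^{|s-o|_\infty-R-1}$ for all $s\notin U$.

By Cauchy–Schwarz, the mean in (3) satisfies $\|\mu\|^2\le CW_R$. So whenever $W_R\le R^{5/4}$, the conditional density $g$ of $H_U$ obeys
$$e^{-CR^2-C\|v\|^2}\le g(v)\le e^{CR^2-c\|v\|^2}.\tag{4}$$

For $R<n/4$, let $P_U$ be the event that all of the following hold.

- $W_R\le R^{5/4}$.
- No usable path from $S_{\rm in}$ to $S_{\rm out}$ avoids $U$.
- Some rim state $x$ lies in $S_{\rm in}$, or is adjacent to the end of a usable path from $S_{\rm in}$ that avoids $U$.
- Some rim state $y\ne x$ lies in $S_{\rm out}$, or is adjacent to the start of a usable path to $S_{\rm out}$ that avoids $U$.

This event depends neither on $H_U$ nor on the permits of moves that touch $U$.

*Step 1: the derivative in $\tau$.* Suppose that raising $\tau$ to $\tau+t$ creates a connection. Outside an event of probability $O_n(t^2)$, exactly one pair of neighbours in $[-2n,2n]^2$ has an absolute height difference in $(\tau,\tau+t]$. A shortest new connection uses a move $e$ between this pair, and its other moves are usable at level $\tau$. Only its first state lies in $S_{\rm in}$, and only its last state lies in $S_{\rm out}$.

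Let $o$ be the start of $e$. Let $R\ge R_0$ be minimal with $W_R\le R^{5/4}$. It exists almost surely because $\mathbb EW_R=O(R)$.

If $R<n/4$, then $P_U$ holds at level $\tau$. Indeed, let $x$ and $y$ be the first and last states of the connection in $U$. If the connection starts in $U$, replace $x$ by any rim state in $S_{\rm in}$. If it ends in $U$, replace $y$ by any rim state in $S_{\rm out}$. In each case $x\ne y$.

For any value of $R$, minimality gives
$$\sum_{j=R_0}^{R-1}j^{5/4}\le\sum_{j=R_0}^{R-1}W_j\le\frac{\|H_U\|^2+W_R}{1-\lambda}.$$
Hence $\|H_U\|^2\ge cR^{9/4}-C$. For fixed $e$ and $R$, condition on the configuration outside $U$. By (4), the probability of this inequality together with $|X_e|\in(\tau,\tau+t]$ is at most $t\,e^{CR^2-cR^{9/4}}$.

Sum over $e$ and $R$, divide by $t$, and let $t\to0$. The radii $R\ge n/4$ contribute $o(1)$, so
$$\partial_\tau\theta_n\le\sum_{o\in[-2n,2n]^2}\ \sum_{R_0\le R<n/4}e^{CR^2-cR^{9/4}}\,\mathbb P(P_U)+o(1).\tag{5}$$

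*Step 2: building a one-way passage.* Condition on a configuration outside $U$ for which $P_U$ holds. We reshape $U$ so that the rover can drop into $x$, climb gently to $y$, and drop out again.

First we choose the route. From each of $x$ and $y$, take one step into the longer arc of the rim between them. Take a second step if the first ends at a corner. The two states reached are not corners and are at least three steps apart along the rim. Their inward neighbours are therefore distinct states of the cycle $|s-o|_\infty=R-1$.

Two disjoint arcs of this cycle, possibly trivial, join these neighbours to $o\pm(R-1,0)$ in some order. Connect the latter two states by the horizontal segment. The result is a simple path from $x$ to $y$ with at least $2R-2$ moves. Only its first three and last three states can lie on the rim.

Next we choose target heights $v$ on $U$. All heights adjacent to $U$ have absolute value at most $R^{5/8}$. Put $K=R^{5/8}+2\tau$.

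- On the route, $v=-K$ at the first three states and $v=K$ at the last three. In between, $v$ rises by at most $\tau/2$ per move and is zero at all but $O(K)$ states. This is possible if $R_0$ is large.
- At any other rim state, $v$ is one of $0,5\tau,10\tau$, chosen at distance at least $2\tau$ from the heights of its outside neighbours. There are at most two such neighbours, and each excludes at most one value.
- Elsewhere $v=0$.

Then $\|v\|^2\le C(K^3+R^2)\le CR^2$. By (4), the event $\|H_U-v\|_\infty\le\tau/4$ has conditional probability at least $e^{-CR^2}$.

On this event, every move of the route has $|X_e|\le\tau$. Every move between $U$ and its complement has $|X_e|>\tau$. Moves from outside into $x$, and from $y$ to the outside, are descents.

If all moves touching $U$ have permits, there is thus a usable path from $S_{\rm in}$ to $S_{\rm out}$. If none has a permit, there is no such path, because no usable move enters or leaves $U$, and $U$ does not meet both sets.

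Call a move *pivotal* if changing its permit changes whether the connection exists. Adding the permits one at a time, we find a pattern in which some move touching $U$ is pivotal. This pattern has probability at least $4^{-CR^2}$. Therefore
$$\mathbb P(P_U)\le e^{CR^2}\sum_{f\text{ touching }U}\mathbb P(f\text{ is pivotal}).\tag{6}$$

*Step 3.* Russo's formula states that $\partial_q\theta_n=\sum_f\mathbb P(f\text{ is pivotal})$. Each move touches $O(R^2)$ squares of radius $R$, and $\sum_RR^2e^{CR^2-cR^{9/4}}<\infty$. Substituting (6) into (5) proves the lemma. ∎

## D Main results

**Proof of Theorem 1.** *(a)* Let $\tau<\tau_c$. By the definition of $\tau_c$, there is $n\ge n_*$ with $p_n(\tau+\epsilon_n)\le p_*$. Apply Lemma 4 to the event that defines $p_n$.

Follow a safe path from the origin to distance $\rho$. Until it leaves $B(0,\rho-n)$, each of its states marks the point $z$ for which $nz$ is nearest. This gives a marked chain from the origin with at least $c\rho-C$ points, which proves (a).

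The same argument works with $n=n_*$ and $\tau$ sufficiently negative. It gives $p_j(\tau)\le Cj^2e^{-cj}$ for all $j$, so $\tau_c>-\infty$.

*(b)* Let $\tau>\tau_c$. By Lemma 6 at an intermediate level, there is $n=2L\ge n_*$ with $\mathbb P(O_L(\tau-\epsilon_n))\ge1-p_*$. Apply Lemma 4 to the complement of $O_L$. Each unmarked point $z$ has a safe cycle $\Gamma_z$ around $nz$.

If $z,z'$ are unmarked nearest neighbours, both cycles surround the midpoint of $nz$ and $nz'$. Each also surrounds a point outside the outer square of the other. The cycles therefore intersect, and lie in one ergodic class.

A lattice rectangle has a lengthwise nearest-neighbour crossing by unmarked points unless a marked chain crosses it the other way [16]. Let $G_R$ be the event that unmarked points cross five rectangles lengthwise: $[R,4R]\times[0,R]$ and the four that form $[-2R,2R]^2\setminus(-R,R)^2$. By Lemma 4,
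$$\mathbb P\Big(\bigcap_{j\ge0}G_{2^jR}\Big)\ge1-Ce^{-cR}.\tag{7}$$

On this event there are unmarked circuits around the origin at all scales $2^jR$, and consecutive circuits are connected by unmarked paths. All the corresponding cycles $\Gamma_z$ lie in one infinite ergodic class.

Let $R\ge10$. Passing from cycle to cycle along the circuit at scale $R$ gives a closed walk in this class. It follows the circuit, scaled by $n$, within distance $4n$. It therefore surrounds $B(0,Rn/2)$ and lies in $B(0,4Rn)$. The same holds at every scale $2^jR$.

Letting $R\to\infty$ in (7), we see that almost surely some infinite class $\mathcal E$ contains closed walks around every bounded set. Any infinite class must meet these walks, so $\mathcal E$ is unique. On the event in (7), every path from the origin to a distance greater than $4Rn$ meets $\mathcal E$. This proves (b).

The same construction works for fixed $L\ge n_*$ and all sufficiently large $\tau$. Together with (a), this gives $\tau_c<\infty$.

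By stationarity, $\mathbb P(0\in\mathcal E)>0$ for $\tau>\tau_c$. So (a) and (b) give $\tau_{\rm erg}\le\tau_c\le\tau_{\rm reach}$, and all three are equal.

*(c)* If $\overline R_m$ meets a closed safe walk of at most $m$ moves, then it contains the whole walk, by induction along the walk. Each $\Gamma_z$ has at most $(6L+1)^2$ moves.

If $0\in\mathcal E$, some closed safe walk passes through the origin and meets the infinite connected family of cycles built in (b). Hence $\overline R_m$ is infinite for all large $m$. Conversely, if $\overline R_m$ is infinite, then so is $\overline R_\infty$, and $0\in\mathcal E$. These events increase with $m$, which proves (c). ∎

**Proof of Corollary 1.** By Theorem 1(b) and a union bound, with probability at least $1-\delta$ every state of $D$ that escapes to distance $\rho$ can reach $\mathcal E$. The converse holds because $\mathcal E$ is infinite.

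If $\hat S_{t-1}\subseteq\mathcal E$, then a state can reach $\mathcal E$ exactly when it lies in $R^{\rm ret}_\infty(\hat S_{t-1})$. Both rules then add the same states, and these belong to $\mathcal E$. The claim follows by induction on $t$. ∎

**Proof of Theorem 2.** Lemma 7 and Theorem 1 give $0<\tau_c<\infty$, so we may assume that $\tau_{\rm rev}$ is finite. Let $C_1$ be the constant of Lemma 8 for the interval $[\tau_{\rm rev}/2,2\tau_{\rm rev}]$. Choose $0<\epsilon<\tau_{\rm rev}/2$ with $4C_1\epsilon\le1$.

Along the segment from $(\tau_{\rm rev}+\epsilon,1/4)$ to $(\tau_{\rm rev}-\epsilon,3/4)$, the derivative of $\theta_n$ is
$$-2\epsilon\,\partial_\tau\theta_n+\tfrac12\partial_q\theta_n\ge-o(1).$$
Therefore
$$\liminf_n\theta_n(\tau_{\rm rev}-\epsilon,3/4)\ge\liminf_n\theta_n(\tau_{\rm rev}+\epsilon,1/4)>0,$$
where the last inequality holds because reversible moves are always usable.

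Usable moves are safe, so Theorem 1(a) gives $\theta_n(\tau,3/4)\le Cn^2e^{-cn}$ for every $\tau<\tau_c$. Hence $\tau_c\le\tau_{\rm rev}-\epsilon$. ∎
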